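# The worst-case Pareto frontier of contracts for acquiring information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral principal hires a risk-neutral agent to learn about finitely many states and take one of finitely many decisions. Learning costs one unit of money per nat of mutual information and may be capped. Payments depend on the decision and the state and lie between zero and output. We find the exact worst case of the Pareto frontier given first-best welfare $W$. The findings are: 1) for each $r\in(0,W]$ some contract gives the agent at least $r$ and the principal at least $(1-e^{-r})\log\frac{e^W-1}{e^r-1}$; 2) one sequence of problems shows that no point of the resulting frontier can be improved, so the share of $W$ that the principal can always secure is exactly $1/e$; 3) the guarantee needs no decision-dependent transfer, although such a transfer can be worth $(1-o(1))\log W$ to the principal as $W\to\infty$, which is the most possible to first order; and 4) with outputs written in binary, the gap between $W$ and the principal's best payoff is NP-hard to approximate within any constant factor.

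## 1 Introduction

A principal who pays an agent to learn, and cannot watch him do it, has to reward good decisions. If she cannot fine him for bad ones, the rewards leave him a rent. To save on this rent she asks him to learn too little.

Clark and Reggiani (2021) describe the contracts that strike this balance best. When the cost of learning is mutual information, their contract is $\alpha y(d,\theta)-\beta(\theta)-\hat\gamma(d)$, truncated at the liability limits. It consists of a piece rate on output, a state-dependent transfer, and an optimal distortion that depends only on the decision. The description leaves open how much welfare these contracts preserve and how much the principal keeps.

This paper gives the exact answer in the worst case, for their model with mutual information costs. Measure money so that a nat of information costs one, and let $W$ be first-best welfare. Our main result is that every Pareto optimal contract that gives the agent utility $U>0$ gives the principal at least
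$$F(W,U)=(1-e^{-U})\log\frac{e^W-1}{e^U-1}.$$
This holds for any finite sets of states and decisions, any prior, any nonnegative output, and any capacity. The principal's favorite contract gives her at least the peak of this curve. The peak is the number $\omega(W)$ that solves $\omega e^{1+\omega}=e^W-1$.

| $W$ | $\to 0$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|
| $\omega(W)/W$ | $1/e$ | $0.42$ | $0.70$ | $0.94$ |

To see where the formula comes from, take an investor who asks an advisor to pick one of $n$ equally promising stocks, exactly one of which will rise. An advisor who cannot be fined and is left with utility $U$ picks the right stock with probability at most $1-e^{-U}+1/n$. This accounts for the first factor in $F$. The second factor is, for large $n$, what the investor keeps when he is right. As $n$ grows with $W$ held fixed, the frontier of this example converges to our bound. So among all problems with the same first-best welfare, picking one winner out of many is the worst for contracting, at every division of bargaining power.

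We then ask what the optimal distortion adds. The contracts that deliver our guarantee depend only on output and the state, so the distortion is never worth more than $\log(1+eW)$ to the principal. An example shows that it can be worth nearly this much. Finally, the principal's loss from delegation is as hard to approximate as the red-blue set cover problem. Unless P = NP, no refinement of the first-order characterization gives an efficient way to evaluate that loss.

**Related literature.** The model is that of Clark and Reggiani (2021). The idea of absorbing a capacity constraint by scaling output is also theirs and is developed in Clark (2024). We borrow the idea but do not use their propositions. In particular, we do not assume that every decision is taken with positive probability.

Lindbeck and Weibull (2020) study optimal pay for a rationally inattentive agent who decides whether to invest. Whitmeyer and Zhang (2023) and Sharma, Tsakas and Voorneveld (2025) find the cheapest way to induce a given experiment under limited liability. These papers solve for the contract in a given problem. We bound the outcome over all problems.

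Worst-case analysis of hidden action is pursued by Balmaceda, Balseiro, Correa and Stier-Moses (2016) for welfare, and by Dütting, Roughgarden and Talgam-Cohen (2019) for linear contracts. Their ratios grow with the number of actions. Our agent has a continuum of experiments, yet the bound does not depend on the size of the problem.

With one state and a fixed distribution of default decisions, the principal's problem is a monopoly problem with logit demand. The Lambert equation for profit is familiar there (Li and Huh, 2011), as is the share $1/e$ under log-concave demand (see Anderson and Renault, 2003). In our setting the agent chooses the default distribution himself. His choice links the states and moves with the contract. The contribution here is to show that the one-state frontier survives this choice, differences between states, and the capacity constraint.

## 2 Model

There is a finite set of *decisions* $D$, a finite set of *states* $\Theta$, and a *prior* $\pi$ with full support. *Output* $y:D\times\Theta\to[0,\infty)$ is not identically zero. The agent privately chooses an *experiment* $p$, which gives the probability $p(d|\theta)$ of each decision in each state. Its *marginal* is $p(d)=\sum_\theta\pi(\theta)p(d|\theta)$ and its cost is
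$$c(p)=\sum_{\theta}\pi(\theta)\sum_d p(d|\theta)\log\frac{p(d|\theta)}{p(d)}.$$
Logarithms are natural. If a nat costs $\kappa$, divide all sums of money by $\kappa$. An experiment is *feasible* if $c(p)\le k$, where $k\in(0,\infty]$ is the agent's *capacity*. A *problem* is a list $(D,\Theta,\pi,y,k)$.

A *contract* $b:D\times\Theta\to\mathbb R$ is *feasible* if $0\le b\le y$. A *profile* $(b,p)$ gives the agent and the principal the utilities
$$U=E_p[b]-c(p),\qquad \Pi=E_p[y-b].$$
The profile is *feasible* if $b$ is feasible and $p$ maximizes the agent's utility among feasible experiments. It is *Pareto optimal* if, in addition, no feasible profile is better for one party and at least as good for the other.

*First-best welfare* is $W=\max\{E_p[y]-c(p):c(p)\le k\}$, which is positive. Every feasible profile has $U\ge0$, $\Pi\ge0$ and $U+\Pi\le W$. For $r\in[0,W]$, let $\Pi^*(r)$ be the principal's highest utility among feasible profiles with $U\ge r$. This set of profiles is compact and contains one with $b=y$. Write $\Pi^*=\Pi^*(0)$ and call $W-\Pi^*$ the *agency cost*.

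**The logit form of the experiment.** For $q\in\Delta(D)$ let $Z_b(q,\theta)=\sum_d q(d)e^{b(d,\theta)}$. Let $V(b)$ be the agent's highest utility under $b$ when he has no capacity constraint. We use three known facts about this unconstrained problem (Matějka and McKay, 2015; Caplin, Dean and Leahy, 2019; see the Appendix). First,
$$V(b)=\max_{q\in\Delta(D)}E_\pi[\log Z_b(q,\theta)].\tag{1}$$
Second, $q$ attains this maximum if and only if
$$E_\pi\!\left[\frac{e^{b(d,\theta)}}{Z_b(q,\theta)}\right]\le1\quad\text{for all }d\in D.\tag{2}$$
Third, the optimal experiments are exactly those of the form
$$p(d|\theta)=\frac{q(d)e^{b(d,\theta)}}{Z_b(q,\theta)}\tag{3}$$
with $q$ satisfying (2), and $q$ is then the marginal of $p$.

## 3 Results

**Summary of results.** For $w,r>0$ define
$$F(w,r)=(1-e^{-r})\log\frac{e^w-1}{e^r-1}.$$
Let $\omega=\omega(W)>0$ solve $\omega e^{1+\omega}=e^W-1$, and put $r_0=\log(1+\omega)$. We will see that $F(W,\cdot)$ has its maximum $\omega$ at $r_0$ and that $r_0\le W$. Define
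$$\bar F(W,r)=F(W,\max\{r,r_0\}).$$
Propositions 1 and 2 together say that, for all $W>0$ and $r\in[0,W]$,
$$\inf\ \Pi^*(r)=\bar F(W,r),\tag{4}$$
where the infimum is over all problems with first-best welfare $W$. This section proves the guarantee, and Section 4 gives the matching example. Section 5 turns to the value and the complexity of the optimal distortion.

**A single state.** Fix $\eta\in[0,1]$. The number $1-\eta$ will be the weight on the agent's utility. For $z\ge1$ define $u=u_\eta(z)\ge0$ by
$$z=1+(e^u-1)\exp(\eta e^u).\tag{5}$$
As $u$ runs over $[0,\infty)$, the right side rises from $1$ to $\infty$ with positive derivative. So $u_\eta(z)$ is well defined, continuous in $(\eta,z)$, and increasing and differentiable in $z$. Put
$$\phi_\eta(z)=\eta(e^u-1)+(1-\eta)u.$$
The argument depends on this function being concave in $z$ and convex in $\log z$.

**Lemma 1.** *Let $\eta\in[0,1]$.*

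*(a) $\phi_\eta'(z)=\exp(-u-\eta e^u)$, and $\phi_\eta$ is concave on $[1,\infty)$.*

*(b) $w\mapsto\phi_\eta(e^w)$ is convex on $[0,\infty)$.*

*(c) For $w,r>0$ we have $F(w,r)+(1-\eta)r\le\phi_\eta(e^w)$, with equality at $r=u_\eta(e^w)$.*

*Proof.* We have
$$\frac{dz}{du}=\exp(u+\eta e^u)(\eta e^u+1-\eta),\qquad \frac{d\phi_\eta}{du}=\eta e^u+1-\eta.$$
This gives the formula in (a), which is decreasing in $u$ and so in $z$.

The derivative of the function in (b) is $z\phi_\eta'(z)$ at $z=e^w$. By (5) it equals $1-(1-e^{-\eta v})/v$, where $v=e^u$. Since $1-e^{-\eta v}$ is concave in $v$ and vanishes at $0$, its ratio to $v$ is nonincreasing. This proves (b).

The derivative in $r$ of the left side of (c) is
$$e^{-r}\left(\log\frac{e^w-1}{e^r-1}-\eta e^r\right).$$
The bracket is strictly decreasing in $r$, and by (5) it vanishes at $r=u=u_\eta(e^w)$. The maximum is therefore $(1-e^{-u})\eta e^u+(1-\eta)u=\phi_\eta(e^w)$. ∎

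Taking $\eta=0$ gives $F(w,r)\le w-r$. Taking $\eta=1$ gives $r_0=u_1(e^W)\le W$ and $\omega=\phi_1(e^W)=\max_r F(W,r)\le W$.

**The guarantee.**

**Proposition 1.** *In every problem, for every $r\in(0,W]$, there is a feasible profile with $U\ge r$ and $\Pi\ge F(W,r)$. Its contract can be taken to be*
$$b(d,\theta)=\log\left(e^{\alpha y(d,\theta)-\beta(\theta)}+1-e^{-\beta(\theta)}\right)\tag{6}$$
*for some $\alpha\in[0,1]$ and $\beta:\Theta\to[0,\infty)$.*

*Proof.* No experiment costs more than $\log|D|$, so we may assume that $k$ is finite.

*Step 1: choosing the contract and the experiment together*

Given $(q,\alpha,\eta)\in\Delta(D)\times[0,1]^2$, put
$$z(\theta)=Z_{\alpha y}(q,\theta)\ge1,\qquad u(\theta)=u_\eta(z(\theta)),\qquad \beta(\theta)=\eta e^{u(\theta)},$$
and define $b$ by (6). Then $e^b=1+e^{-\beta}(e^{\alpha y}-1)$, so $0\le b\le\alpha y\le y$. For every $q'\in\Delta(D)$,
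$$Z_b(q',\theta)=1+e^{-\beta(\theta)}\big(Z_{\alpha y}(q',\theta)-1\big).\tag{7}$$
With (5) this gives $Z_b(q,\theta)=e^{u(\theta)}$. Define $p$ by (3), and let
$$g(d)=E_\pi\big[e^{b(d,\theta)-u(\theta)}\big],\qquad \bar u=E_\pi[u(\theta)],\qquad J=E_p[b]-\bar u.$$
All of these are continuous in $(q,\alpha,\eta)$, and $\sum_d q(d)g(d)=1$.

Map $(q,\alpha,\eta)$ to the point of $\Delta(D)\times[0,1]^2$ nearest to
$$(q+g,\ \ \alpha+k-J,\ \ \eta+\bar u-r).$$
By Brouwer's theorem this map has a fixed point. We work at that point from now on.

The first coordinate gives $\sum_d(q'(d)-q(d))g(d)\le0$ for all $q'\in\Delta(D)$, so $g(d)\le1$ for all $d$. This is condition (2). Hence $p$ is optimal for an agent without a capacity constraint, $U=\bar u$, and $c(p)=J$.

If $\alpha$ were $0$, then $b=0$ and $J=0<k$, and the second coordinate would move. So $\alpha>0$, and the second coordinate gives
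$$c(p)\le k,\qquad (1-\alpha)c(p)=(1-\alpha)k.\tag{8}$$
In particular, $(b,p)$ is feasible. The third coordinate gives
$$U\ge r\ \text{ if }\eta>0,\qquad U\le r\ \text{ if }\eta<1.\tag{9}$$

*Step 2: the principal's payoff from scaled output*

Let $\Pi'=E_p[\alpha y-b]$, so that $0\le\Pi'\le\Pi$. Fix $(d,\theta)$ and write $s=e^{-\beta(\theta)}$ and $x=e^{\alpha y(d,\theta)}-1$. The ratio $(1+x)/(1+sx)$ is the average of $1$ and $1/s$ with weights proportional to $1$ and $sx$. By concavity of the logarithm,
$$e^b(\alpha y-b)=(1+sx)\log\frac{1+x}{1+sx}\ \ge\ sx\log\frac1s=\beta\,(e^b-1).$$
Multiply by $q(d)e^{-u(\theta)}$ and sum over $d$. The conditional expectation of $\alpha y-b$ in state $\theta$ is then at least $\beta(1-e^{-u})=\eta(e^{u}-1)$. Therefore
$$\Pi'+(1-\eta)U\ \ge\ E_\pi[\phi_\eta(z(\theta))].\tag{10}$$

*Step 3: comparison with the first best for scaled output*

Let $W'=V(\alpha y)$, which is positive because $\alpha>0$. Let $q^*$ attain the maximum in (1) for the contract $\alpha y$, and put $z^*(\theta)=Z_{\alpha y}(q^*,\theta)$. By Lemma 1(a) and then (7),
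$$E_\pi[\phi_\eta(z^*)-\phi_\eta(z)]\le E_\pi\big[e^{-u-\beta}(z^*-z)\big]=E_\pi\big[e^{-u}\big(Z_b(q^*,\theta)-Z_b(q,\theta)\big)\big].$$
The last expression equals $\sum_d q^*(d)g(d)-1\le0$. Since $E_\pi[\log z^*]=W'$, Jensen's inequality and Lemma 1(b) and (c) now give
$$E_\pi[\phi_\eta(z)]\ge E_\pi[\phi_\eta(z^*)]\ge\phi_\eta(e^{W'})\ge F(W',r)+(1-\eta)r.$$
By (9), $(1-\eta)(r-U)\ge0$. Combining with (10),
$$\Pi'\ge F(W',r).\tag{11}$$

*Step 4: restoring the rest of output*

Suppose first that $\eta>0$, so that $U\ge r$. The inverse of the increasing function $w\mapsto F(w,r)$ is
$$G(x)=\log\Big(1+(e^r-1)\exp\frac{x}{1-e^{-r}}\Big).$$
It is convex, with $G(0)=r$ and $G'(0)=1$. So $G(x)-r-x$ is nonnegative, convex, and zero at zero. Its ratio to $x$ is thus nondecreasing for $x>0$, and so is its ratio to $r+x$. It follows that $G(x)/(r+x)$ is nondecreasing and at least $1$ on $[0,\infty)$.

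Put $\rho=G(\Pi')/(r+\Pi')$. Then (11) reads $W'\le\rho(r+\Pi')$. If $p^*$ is a feasible experiment that attains $W$, then
$$\alpha W=E_{p^*}[\alpha y]-c(p^*)+(1-\alpha)c(p^*)\le W'+(1-\alpha)k\le\rho\big(r+\Pi'+(1-\alpha)k\big).$$
For the experiment $p$, (8) gives $\alpha(U+\Pi)=U+\Pi'+(1-\alpha)k$. Since $U\ge r$ and $\alpha\le1$, this implies
$$\alpha(r+\Pi)\ge r+\Pi'+(1-\alpha)k.$$
The last two displays yield $W\le\rho(r+\Pi)$. Because $\Pi\ge\Pi'$, we have $\rho\le G(\Pi)/(r+\Pi)$. Hence $W\le G(\Pi)$, which is $\Pi\ge F(W,r)$.

Now suppose that $\eta=0$, so that $b=\alpha y$ and $U\le r$. For $a\in[\alpha,1]$ and any experiment $p'$,
$$E_{p'}[ay]-c(p')=\frac a\alpha\big(E_{p'}[\alpha y]-c(p')\big)+\Big(\frac a\alpha-1\Big)c(p').$$
Among feasible experiments, $p$ maximizes the first term on the right by Step 1 and the second by (8). So $(ay,p)$ is feasible for each such $a$, and the case $a=1$ shows that $p$ attains $W$. As $a$ moves from $\alpha$ to $1$, the agent's utility moves continuously from $U\le r$ to $W\ge r$. At the value of $a$ where it equals $r$, the principal gets $W-r\ge F(W,r)$. The contract $ay$ has the form (6) with $\beta=0$. ∎

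Step 3 explains the shape of the contract. Under (6), $Z_b$ is an affine function of $Z_{\alpha y}$ in each state, and $\beta(\theta)$ sets the slope. We choose the slopes so that the agent's first-order condition for $q$ coincides with the first-order condition for maximizing the right side of (10). The agent then picks the marginal that makes this bound as large as possible.

**Pareto optimal contracts.** The guarantee passes to every Pareto optimal profile, whatever the form of its contract.

**Corollary 1.** *In every problem:*

*(a) $\Pi^*(r)\ge\bar F(W,r)$ for all $r\in[0,W]$.*

*(b) Every Pareto optimal profile has $\Pi\ge\bar F(W,U)$. Its welfare loss $W-U-\Pi$ is at most $e^{-U}(W-U)$.*

*(c) $\Pi^*(tW)\ge Wt\log(1/t)$ for all $t\in(0,1]$.*

*(d) $\Pi^*\ge\omega(W)\ge\max\{W/e,\ W-\log(1+eW)\}$.*

*Proof.* For (a), apply Proposition 1 at $\max\{r,r_0\}$. A Pareto optimal profile has $\Pi=\Pi^*(U)$, which gives the first part of (b).

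For $r\in(0,W]$, write
$$F(W,r)=\int_r^W\frac{1-e^{-r}}{1-e^{-x}}\,dx.$$
The integrand is at least $1-e^{-r}$. Since $\bar F\ge F$, this gives the rest of (b), the case $U=0$ being trivial. The integrand is also at least $r/x$, because $(1-e^{-x})/x$ is decreasing. This gives (c).

For (d), take $r=0$ in (a). The case $t=1/e$ above shows that $\omega\ge F(W,W/e)\ge W/e$. Finally, $e^W=1+\omega e^{1+\omega}\le e^\omega(1+eW)$. ∎

## 4 An $n$ state, $n$ decision example

Fix $W>0$ and $n\ge2$. Let $D=\Theta=\{1,\dots,n\}$, let the prior be uniform, and let $k=\infty$. Output is $Y$ if $d=\theta$ and $0$ otherwise, where $e^Y=1+n(e^W-1)$.

Consider the contract that pays $h\in\mathbb R$ if $d=\theta$ and nothing otherwise. By symmetry the uniform distribution satisfies (2), so the contract is worth
$$\log\Big(1+\frac{e^h-1}{n}\Big)\tag{12}$$
to the agent. Taking $h=Y$ shows that first-best welfare is indeed $W$.

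**Proposition 2.** *In this problem, for all $r\in[0,W]$,*
$$\bar F(W,r)\le\Pi^*(r)\le\bar F(W,r)+\frac{1+W}{n}.$$
*The upper bound holds even if payments may exceed output.*

*Proof.* The lower bound is Corollary 1(a). For the upper bound, take any contract $b\ge0$ and any optimal experiment $p$ with $U\ge r$. Let $q$ be the marginal of $p$, and let $x$ be the probability that $d=\theta$.

*Step 1: accuracy requires rent*

Put $u(\theta)=\log Z_b(q,\theta)\ge0$, so that $U=E_\pi[u(\theta)]$. By (3) and $b\ge0$, we have $p(d|\theta)\ge q(d)e^{-u(\theta)}$. Summing over $d\ne\theta$,
$$1-p(\theta|\theta)\ge(1-q(\theta))e^{-u(\theta)}\ge e^{-u(\theta)}-q(\theta).$$
Averaging over states and using Jensen's inequality,
$$x\le1-e^{-U}+\frac1n.\tag{13}$$

*Step 2: welfare requires accuracy*

Let $s=\max\{r,r_0\}$ and $\beta=\log\frac{e^W-1}{e^s-1}\ge0$. As a function of $s$, $\beta$ is decreasing, and at $s=r_0$ it equals $e^{r_0}=1+\omega$. So $\beta\le1+W$. Also $\beta e^{-s}\le1$, with equality if $s=r_0$.

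We have $e^{Y-\beta}-1\le e^{-\beta}(e^Y-1)=n(e^s-1)$. So (12) with $h=Y-\beta$ gives $x(Y-\beta)-c(p)\le s$. By (13) and the concavity of $1-e^{-U}$,
$$U+\Pi=xY-c(p)\le s+\beta x\le s+\beta(1-e^{-s})+\beta e^{-s}(U-s)+\frac\beta n.$$
Rearranging,
$$\Pi\le F(W,s)-(1-\beta e^{-s})(U-s)+\frac{1+W}{n}.$$
The product $(1-\beta e^{-s})(U-s)$ is zero if $s=r_0$ and nonnegative if $s=r$. ∎

Letting $n\to\infty$ proves (4), with one sequence of problems serving for all $r$. The equation defining $\omega$ gives $\omega(W)/W\to1/e$ as $W\to0$. So the infimum of $\Pi^*/W$ over all problems is exactly $1/e$.

## 5 Optimal distortion: value and complexity

Both constructions in this section have $k=\infty$ and two output levels in each state. In state $\theta$, the decisions in a nonempty set $A_\theta$ *succeed* and yield $Y_\theta>0$. The others *fail* and yield $0$. Define the principal's *shortfall* in state $\theta$ by
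$$\Lambda(\theta)=\sum_d p(d|\theta)\big(Y_\theta-y(d,\theta)+b(d,\theta)\big).$$
For a feasible profile $\Lambda(\theta)\ge0$, and $\Pi=E_\pi[Y_\theta-\Lambda(\theta)]$.

**Lemma 2.** *In such a problem, let $(b,p)$ be feasible with marginal $q$, and let $a=q(A_\theta)$. Then*
$$\Lambda(\theta)\ge-\log(a+e^{-Y_\theta})\qquad\text{and}\qquad\Lambda(\theta)\ge\log\big((1-a)Y_\theta\big).$$

*Proof.* Let $u=\log Z_b(q,\theta)\ge0$. On the support of $q$, (3) gives $b(d,\theta)=\log\frac{p(d|\theta)}{q(d)}+u$. Dropping $u$ and applying Jensen's inequality,
$$\Lambda(\theta)\ge-\log\sum_d q(d)e^{y(d,\theta)-Y_\theta}\ge-\log(a+e^{-Y_\theta}).$$
For the second bound, the expected payment in state $\theta$ is at least $u$, because relative entropy is nonnegative. The probability of failure is at least $(1-a)e^{-u}$, because $b\ge0$. So $\Lambda(\theta)\ge u+(1-a)Y_\theta e^{-u}$. Now apply $t\ge\log t$ to the last term. ∎

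The second bound says that using a decision even occasionally is expensive if it fails in a state where much is at stake.

**The value of a decision-dependent transfer.** Call a contract *neutral* if $b(d,\theta)=b(d',\theta)$ whenever $y(d,\theta)=y(d',\theta)$. The contracts (6) are neutral. So are Clark and Reggiani's contracts when $\hat\gamma=0$.

**Proposition 3.** *In every problem, some feasible profile with a neutral contract has*
$$\Pi\ge\max\{\Pi^*/e,\ \Pi^*-\log(1+eW)\}.$$
*There are problems with $k=\infty$ and arbitrarily large $W$ in which $\Pi^*\ge W-16$, while every feasible profile with a neutral contract has*
$$\Pi\le\Pi^*-(\log W-\log\log W-24).$$

*Proof.* The first claim follows from Proposition 1 at $r=r_0$, the bounds on $\omega$ in Corollary 1(d), and $\Pi^*\le W$.

For the second, take $n\ge9$, $\varepsilon=8/n$ and $D=\Theta=\{0,1,\dots,n\}$. State $0$ has probability $1-\varepsilon$ and each other state has probability $\varepsilon/n$. Success yields $Y=e^n$ in every state. In state $0$ every decision except $0$ succeeds. In state $\theta\ge1$ only decisions $0$ and $\theta$ succeed.

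*Step 1: a contract that penalizes decision 0*

Pay $\log(nY)$, which is at most $Y$, if $d=\theta\ge1$. Pay nothing otherwise. The uniform distribution on $\{1,\dots,n\}$ satisfies (2): by symmetry for $d\ge1$, and for $d=0$ because that decision is never paid.

The resulting experiment has $\Lambda(0)=0$. In any other state it fails with probability $(n-1)/(nY+n-1)\le1/Y$, so $\Lambda(\theta)\le1+\log(nY)\le2n$. Hence
$$Y-16\le\Pi^*\le W\le Y.$$

*Step 2: neutral contracts*

Let $(b,p)$ be feasible and $b$ neutral, and let $q$ be the marginal. For $\theta\ge1$ put $t_\theta=e^{b(0,\theta)}/Z_b(q,\theta)$. Condition (2) for decision $0$ implies $\frac1n\sum_{\theta\ge1}t_\theta\le1/\varepsilon$.

By neutrality, the probability of success in state $\theta\ge1$ is $x_\theta=(q(0)+q(\theta))t_\theta$. Let $x$ be the average of these $n$ probabilities. Since $x_\theta\le\sqrt{x_\theta}$, the Cauchy–Schwarz inequality gives
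$$x^2\le\frac{q(0)+1/n}{\varepsilon}.$$
If $x<1/2$, then $Y-\Pi\ge\varepsilon Y/2\ge n$. If $x\ge1/2$, then $q(0)\ge1/n$, and Lemma 2 in state $0$ gives
$$Y-\Pi\ge(1-\varepsilon)(n-\log n)\ge n-\log n-8.$$
In either case $\Pi^*-\Pi\ge n-\log n-24$. Finally, $n-\log n\ge\log W-\log\log W$, because $1\le\log W\le n$. ∎

The contract in Step 1 has the form $\max\{0,y-\beta(\theta)-\hat\gamma(d)\}$, with a penalty on decision $0$ alone. That one penalty keeps the agency cost bounded, which no neutral contract can do.

**Choosing which decisions to penalize.** First-order conditions that presume every decision is used do not say which decisions should be used. This matters even in Clark and Reggiani's two-state example with slack capacity and participation constraints. Their solution gives the principal $5.321-0.566=4.755$, while paying nothing and letting the agent take the safe decision gives her $5$. With many decisions, the comparison becomes intractable.

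To *approximate* a number $X\ge0$ within a factor $\rho$ is to compute a number in $[X,\rho X]$.

**Proposition 4.** *Fix $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates the agency cost within a factor $2^{(\log|D|)^{1-\delta}}$. This holds for problems with a uniform prior, no capacity constraint, and two output levels in each state, where outputs are integers written in binary.*

*Proof.* We reduce from red-blue set cover (see the Appendix). Let $S_1,\dots,S_m$ be the sets and $R$ the red elements. Let OPT be the least number of red elements covered by a subfamily that covers all blue elements. Whether OPT $=0$ can be checked directly, so assume OPT $\ge1$.

*Step 1: the problem*

Add $S_0=\emptyset$ and let $D=\{0,\dots,m\}$. Create one *red state* for each red element and $|R|$ *blue states* for each blue element. Let $n$ be the number of states, and make them equally likely. Put $T=100(n+m)^2$ and $M=T\log2$.

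- In a red state, decision $d$ fails if $S_d$ contains the state's element. Otherwise it yields $2^T$.
- In a blue state, decision $d$ yields $T$ if $S_d$ contains the state's element. Otherwise it fails.

This problem can be written down in polynomial time.

For $C\subseteq D$, let $N(C)$ count the red states whose element is covered by $\{S_d:d\in C\}$, plus the blue states whose element is not. If $C$ misses a blue element, then $N(C)\ge|R|\ge\mathrm{OPT}$. So $N(C)\ge\mathrm{OPT}$ for every $C$.

*Step 2: every profile has a large shortfall*

Let $(b,p)$ be feasible with marginal $q$. For $t\in(0,M)$ let $C_t=\{d:q(d)\ge e^{-t}\}$. For each state $\theta$, let $h_\theta$ be the minimum of $M$ and the numbers $\log(1/q(d))$ over those $d$ for which $S_d$ contains the element of $\theta$. Then $C_t$ covers this element if $t>h_\theta$ and does not cover it if $t<h_\theta$.

In a red state with $h_\theta<M$, the failing decisions have $q$-probability at least $e^{-h_\theta}$. The second bound of Lemma 2 gives $\Lambda(\theta)\ge M-h_\theta$. This also holds when $h_\theta=M$.

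In a blue state, $q(A_\theta)\le me^{-h_\theta}$ and $e^{-T}\le e^{-h_\theta}$. The first bound of Lemma 2 gives $\Lambda(\theta)\ge h_\theta-\log(m+1)$.

Averaging over states,
$$E_\pi[\Lambda]\ge\frac1n\int_0^M N(C_t)\,dt-\log(m+1)\ge\frac Mn\,\mathrm{OPT}-\log(m+1).\tag{14}$$

*Step 3: a cover gives a small shortfall*

Let $C$ consist of an optimal cover together with decision $0$. Call a state *active* if $C$ covers its element. Pay $\log(nY_\theta)$ if $\theta$ is active, $d\in C$ and $d$ succeeds. Pay nothing otherwise. This contract is feasible because $Y_\theta\ge n$ and $2\log Y_\theta\le Y_\theta$.

Moving probability from decisions outside $C$ to decision $0$ lowers no $Z_b(q,\theta)$. So some maximizer $q$ in (1) is supported on $C$. Take the corresponding experiment (3).

An inactive state is red, and every decision in $C$ succeeds there. So $\Lambda(\theta)=0$ in such a state.

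In an active state some $d\in C$ succeeds. Keep only this state's term in condition (2) for that $d$. This gives $Z_b(q,\theta)\ge Y_\theta$. Failure is unpaid, so by (3) it has probability at most $1/Y_\theta$. Thus $\Lambda(\theta)\le1+\log(nY_\theta)$. Exactly OPT red states are active, so
$$E_\pi[\Lambda]\le\frac Mn\,\mathrm{OPT}+1+\log(nT).\tag{15}$$

*Step 4: the agency cost*

Always choosing a successful decision costs at most $\log(m+1)$. Hence $0\le E_\pi[Y_\theta]-W\le\log(m+1)$. With (14) and (15),
$$\Big|W-\Pi^*-\frac Mn\,\mathrm{OPT}\Big|\le\max\{2\log(m+1),\ 1+\log(nT)\}\le9(n+m)\le\frac{M}{3n}.$$
So the agency cost lies between $\frac23$ and $\frac43$ times $\frac Mn\,\mathrm{OPT}$. An approximation of it within a factor $\rho$, multiplied by $3n/T$, approximates OPT within a factor $3\rho$.

For large $m$ we have $3\cdot2^{(\log(m+1))^{1-\delta}}\le2^{(\log m)^{1-\delta/2}}$, and instances with bounded $m$ can be solved by enumeration. The hardness theorem in the Appendix completes the proof. ∎

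Proposition 4 concerns the loss $W-\Pi^*$. The payoff $\Pi^*$ itself is within a factor $e$ of $W$ by Corollary 1, and $W$ is the value of a concave program.

## 6 Discussion

### 6.1 Debt and equity

Clark and Reggiani read their contract as equity together with indexed debt and a covenant. Our contract (6) satisfies
$$\max\{0,\alpha y-\beta\}\le b\le\max\{0,\alpha y-\beta\}+\log2,$$
and in each state both $b$ and $y-b$ are nondecreasing in output. It is their contract with the covenant removed and the kink rounded off. Propositions 1 and 2 show that covenants cannot raise the worst-case frontier. Proposition 3 shows how much they can add in a particular problem.

### 6.2 Restricted investment contracts

In Carroll (2019), a principal who does not know the agent's technology rules out some decisions and pays for the rest according to output and the state. The contracts constructed in Section 5 also rule out decisions, although our principal knows the technology. Lemma 2 gives the reason: under limited liability, a decision that is sometimes disastrous carries something like a fixed cost. Decisions that fail in the same state share this cost, and that turns the choice among them into a covering problem.

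### 6.3 Other related literature

Hébert (2018) and Yang (2020) obtain debt as the optimal security under entropy-based costs. Mattsson and Weibull (2023) solve a hidden-action model in which effort costs relative entropy from a fixed default distribution. Papireddygari and Waggoner (2022) study the computation of contracts when the agent decides whether to buy a given signal. In Proposition 4 the agent designs the signal himself.

## 7 Conclusion

With mutual information costs and limited liability, first-best welfare determines a lower bound on the whole Pareto frontier. Picking one winner out of many attains this bound in the limit. The optimal distortion is not needed to reach the bound. It can recover almost all of the remaining loss in some problems, but the loss that is left is hard to approximate. The proofs use the logit form of the agent's behavior throughout, and we make no claim about other cost functions.

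## Appendix: Results used in Propositions 1–4

**The logit form.** For completeness, here is the standard derivation of (1)–(3). Write $K$ for relative entropy and $p_q$ for the experiment defined by (3). For every experiment $p$ and every $q\in\Delta(D)$,
$$E_p[b]-c(p)-K\big(p(\cdot)\,\|\,q\big)=E_\pi[\log Z_b(q,\theta)]-E_\pi\big[K\big(p(\cdot|\theta)\,\|\,p_q(\cdot|\theta)\big)\big].$$
Both sides are $-\infty$ if $p$ uses a decision outside the support of $q$.

The left side is maximized exactly when $p$ is optimal and $q$ is its marginal. The right side is maximized exactly when $q$ maximizes $E_\pi[\log Z_b(q,\theta)]$ and $p=p_q$. This gives (1) and (3). The objective in (1) is concave. Its partial derivatives are the left sides of (2), and they average to $1$ under $q$. So (2) is necessary and sufficient for a maximum.

**Definition** (red-blue set cover). An instance consists of disjoint finite sets of red and blue elements and a family $S_1,\dots,S_m$ of subsets of their union that covers the blue elements. Its optimum is the least number of red elements covered by a subfamily that covers all blue elements.

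**Theorem** (Dinur and Safra, 2004; Carr et al., 2000; see Chlamtáč, Makarychev and Vakilian, 2023, Section 1.1). *For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the optimum of red-blue set cover within a factor $2^{(\log m)^{1-\delta}}$.*
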